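# Herds Can Compute: Universality and Undecidability of Social Learning at a Fixed Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** At which priors do Bayesian agents who observe all past actions end up choosing correctly? With two states, the answer is all full-support priors or none. This paper shows that with more states there is no general criterion, even with two actions and finitely many signals, some of which rule out states. For pure-strategy equilibria, the sets that can arise as the learning priors within an affine slice of the simplex are exactly the $G_\delta$ sets. A single environment with $d+12$ states produces all of them as the prior varies on $d$ states. It also produces, up to a prescribed factor $1+\varepsilon$, every upper semicontinuous function with values in $[0,1/4]$ as the long-run probability of error. Linear programming decides whether society learns at every prior, yet learning at a given prior is undecidable in one fixed environment with eleven states. With four actions and countably many signals, none of which rules out a state, every closed set arises on a slice, and undecidability survives small changes to payoffs and small proportional changes to the prior.

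**Keywords:** social learning; herds; excludability; prior dependence; undecidability.

## 1. Introduction

In the model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), agents with common preferences act in turn. Each sees a private signal and the actions already taken. The basic question is whether, given its preferences, information, and prior, society eventually takes the correct action.

With two states and finitely many actions, the prior plays no role as long as it has full support (Smith and Sørensen, 2000). With more states, Kartik, Lee, Liu, and Rappoport (2024, henceforth KLLR) characterize when there is learning at *every* prior. Their criterion concerns one agent and one signal: any belief at which the signal is worthless must be a belief at which knowing the state is worthless too. With two actions and finitely many states, this is their condition of *excludability*.

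A society has only one prior, however, and KLLR leave open what happens at that prior. Chen (2026) shows that the answer can differ across full-support priors. How, then, does learning depend on the prior, and what criterion should replace excludability?

This paper shows that the dependence can be essentially arbitrary, and that no algorithm can determine it. A small example shows where the freedom comes from. Agents adopt or reject, earning 1 if correct and 0 otherwise. Adoption is correct in states $G_1$ and $G_2$, and rejection in state $B_1$. There are three signals:

| | $+$ | cover | bell |
|---|---|---|---|
| $G_1$ | 1/2 | 1/2 | 0 |
| $G_2$ | 1/2 | 0 | 1/2 |
| $B_1$ | 0 | 1/2 | 1/2 |

Suppose $G_1$ is more likely than $B_1$, so that the cover signal leads to adoption. If $G_2$ is also more likely than $B_1$, everyone adopts and learning fails. If $G_2$ is less likely than $B_1$, the first agent to receive the bell signal rejects. Her action rules out $G_1$. From then on the other two signals are conclusive, and society learns.

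Now let $G_2$ and $B_1$ be equally likely, and add some very unlikely states. The response to the bell is then determined by the odds among the added states. Those odds change with each adoption, and they can be made to change like the memory of a computer. Society learns exactly when the computation makes the bell decisive against adoption infinitely often.

**Universality.** Theorem 1 concerns the long-run loss from herding in pure-strategy equilibria with finitely many states, actions, and signals. The loss is always upper semicontinuous in the prior. Along affine slices of the simplex, and up to scale and a factor $1+\varepsilon$, there is no other restriction. Theorem 2 gives an exact characterization of the sets of priors in a slice at which society can learn: they are the countable intersections of open sets. For instance, a society can learn if and only if a certain prior probability is irrational.

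**Undecidability.** In a finite environment, KLLR's criterion amounts to one linear program per action. By contrast, Proposition 1 exhibits an environment with eleven states and two actions in which learning at a given rational prior is undecidable. The long-run error probability cannot even be computed to within $1/10$.

These constructions use signals that rule out states, and an exact tie in the prior. Theorem 3 dispenses with both, using four actions and countably many signals. It realizes every closed set on a slice, and its undecidability is robust to payoffs and priors. All the constructions require finely tuned signal probabilities.

**Methodology.** The backbone is Theorem 4, which says that the social belief along a herd can execute any program. Bayesian updates about a fixed state commute, so they might seem too simple for this. The computing power comes from pooling. An action reveals a *set* of signals, and the set depends on the current belief. This provides conditional branching.

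**Related literature.** KLLR's working paper conjectures a property of infinite histories (Conjecture SA.1) that would make excludability necessary for learning at a fixed full-support prior with two actions. Chen (2026) refutes the conjecture with three states, so prior dependence itself is due to that paper. Chen also gives a prior-free characterization under monotone likelihood ratios and interval optimality, and points to the difficulty of determining which cascade beliefs can be reached from a given prior. The results here show that this difficulty cannot be overcome in general. Arieli and Mueller-Frank (2021) characterize learning for all preferences. Theorem 2 is in the spirit of Mas-Colell's (1977) theorem on equilibrium price sets.

Hązła, Jadbabaie, Mossel, and Rahimian (2019) show that an agent's inference in a network can be computationally hard. Here each inference is easy, and the difficulty lies in the long-run outcome. Undecidability is known for partially observed decision processes, where the hidden state moves (Madani, Hanks, and Condon, 2003), and for replicator dynamics (Andrade, Frongillo, and Piliouras, 2023).

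The proofs borrow several devices: counter machines (Minsky, 1967), computation by multiplying fractions (Conway, 1987), the encoding of instructions in a few coordinates (Hopcroft and Pansiot, 1979), and the storage of an infinite table in one real number (Siegelmann and Sontag, 1994). The new step is to make Bayesian incentives carry out such computations.

## 2. Model

An *environment* consists of a finite state space $\Omega$, a finite action set $A$, a countable signal set $S$, signal probabilities $f(s\mid\omega)$, and a utility function $u(a,\omega)$. It is *finite* if $S$ is finite, and *rational* if it is finite and all its numbers are rational. It is *positive* if $f(s\mid\omega)>0$ for all $s$ and $\omega$.

An *adoption environment* has two actions, adopt and reject. Each state is *good* (adoption is correct) or *bad* (rejection is correct). The correct action pays 1 and the other pays 0. A finite positive adoption environment with both kinds of states learns at no full-support prior (see Chen, 2026, Theorem 1). Finite and positive environments are therefore treated separately.

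**The game.** The state is drawn from a common prior $\mu$. Agent $n=1,2,\dots$ observes $a_1,\dots,a_{n-1}$ and a private signal, and then chooses $a_n$. Signals are conditionally i.i.d. The solution concept is Bayes Nash equilibrium. Unless stated otherwise, equilibria are pure: ties may be broken in any history-dependent way, but not at random.

**Adequate learning.** Let $u^*(\mu)=\sum_\omega\mu(\omega)\max_a u(a,\omega)$. Agent $n$'s loss under the profile $\sigma$ is
$$\ell_n(\sigma,\mu)=u^*(\mu)-\mathbb E_{\sigma,\mu}[u(a_n,\omega)].$$
Because an agent can copy her predecessor, equilibrium losses decrease to a limit $\ell(\sigma,\mu)$. The *long-run loss* $\ell(\mu)$ is the supremum of this limit over equilibria. There is *adequate learning at $\mu$* if $\ell(\mu)=0$. In an adoption environment, losses are error probabilities.

As in KLLR, a belief is *stationary* if one action is optimal after every signal that can occur. It has *adequate knowledge* if one action is optimal in every state in its support.

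**Slices.** For $d\ge2$, let $\Delta_d=\{\rho\in\mathbb R^d_{++}:\sum_i\rho_i=1\}$. A *slice* is an injective affine map $\rho\mapsto\mu^\rho$ from $\Delta_d$ to the full-support priors. It is *rational* if its coefficients are. The leading case varies the conditional distribution $\rho$ on $d$ states and fixes the probability of every other state. The *learning set* of a slice is $\{\rho:\ell(\mu^\rho)=0\}$.

## 3. Characterizations of Learning at a Fixed Prior

### 3.1. The Long-Run Loss

**Theorem 1.**

1. *In every finite environment, the long-run loss is upper semicontinuous in the prior.*
2. *For every $d\ge2$ and $\varepsilon>0$, there is a rational adoption environment with $d+12$ states that has the following property. For every upper semicontinuous $\psi:\Delta_d\to[0,1/4]$ there is a slice such that*
$$\psi(\rho)\le\ell(\sigma,\mu^\rho)\le(1+\varepsilon)\psi(\rho)$$
*for every $\rho$ and every pure equilibrium $\sigma$ at $\mu^\rho$.*

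Part 1 is the easy half. It reflects the fact that the long-run loss is a decreasing limit.

In part 2 the environment is chosen before $\psi$. The slice varies the prior on $d$ states, and $\psi$ enters only through the probabilities of the other twelve. The $d$ states are all bad, so the odds among them are irrelevant to payoffs. Their total probability can be made as small as desired. Nevertheless, those odds can move the long-run error probability between 0 and $1/4$ in any upper semicontinuous pattern.

The environment is close to satisfying excludability. Every state but one has a signal that conclusively reveals the correct action.

*Remark 1.* The bounds in part 2 also hold for mixed equilibria whenever no coordinate of $\rho$ equals $2^a3^b$ for integers $a,b$.

### 3.2. Learning Sets

A subset of $\Delta_d$ is $G_\delta$ if it equals $\Delta_d\cap\bigcap_{j\ge1}U_j$ for open sets $U_j\subseteq\mathbb R^d$. A *box* is a product of open intervals with rational endpoints. A sequence $(U_j)$ is *effective* if some algorithm lists pairs $(j,D)$, with $D$ a box, so that $U_j$ is the union of the boxes listed with $j$. A $G_\delta$ set given by an effective sequence is *effectively* $G_\delta$.

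**Theorem 2.** *Let $L\subseteq\Delta_d$, and consider pure equilibria.*

1. *$L$ is the learning set of a slice in a finite environment if and only if it is $G_\delta$.*
2. *$L$ is the learning set of a rational slice in a rational environment if and only if it is effectively $G_\delta$.*

*In both parts, adoption environments with at most $d+12$ states suffice. In part 1, a single rational environment serves for all $L$.*

**Example 1.** Write $\rho=(p,1-p)$. The irrational numbers are effectively $G_\delta$. So there is a rational environment, and a segment of priors with rational endpoints, on which society learns exactly when $p$ is irrational. No finite environment learns exactly when $p$ is rational, since by Baire's theorem the rationals are not $G_\delta$. The learning set can also be residual with measure zero, or nowhere dense with measure $0.99$.

The example excludes a large class of candidate criteria. In a fixed finite environment, take any condition built from finitely many polynomial inequalities and quantifiers over real numbers, such as quantifiers over beliefs. By the Tarski–Seidenberg theorem, the priors on a segment that satisfy it form a finite union of points and intervals. Hence no such condition characterizes learning at a fixed prior in general.

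## 4. Applications

### 4.1. Deciding Whether Society Learns

KLLR's Theorem 1 says that there is learning at all priors if and only if every stationary belief has adequate knowledge. Their Appendix A proves this without positivity. In a finite environment, the beliefs at which action $a$ is optimal after every signal form a polytope. The criterion asks that the linear function $u^*(\mu)-\sum_\omega\mu(\omega)u(a,\omega)$ vanish on this polytope, for each $a$. For rational environments it can thus be checked in polynomial time.

**Proposition 1.** *There is a rational adoption environment with eleven states in which the set of rational full-support priors with adequate learning is $\Pi^0_2$-complete. In that environment, no algorithm takes a rational prior $\mu$ and decides whether there is adequate learning at $\mu$, or computes $\ell(\mu)$ to within $1/10$. Both impossibilities persist if mixed equilibria are allowed.*

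Here $\Pi^0_2$-complete means exactly as hard as deciding whether a Turing machine halts on all inputs (Soare, 1987). That is strictly harder than the halting problem.

### 4.2. Signals That Rule Nothing Out

The next result meets the positivity assumption maintained in KLLR's main text and in Chen (2026).

**Theorem 3.**

1. *For every $d\ge2$ there is a positive environment with four actions in which, for pure equilibria, every relatively closed subset of $\Delta_d$ is the learning set of some slice.*
2. *There are a positive environment with four actions and computable primitives, a computable sequence of rational full-support priors $\mu^1,\mu^2,\dots$, and $\xi>0$ with the following property. Take any $e$, change each payoff by at most $\xi$, and take any prior $\mu$ with $|\mu(\omega)/\mu^e(\omega)-1|\le\xi$ for all $\omega$. Then in any equilibrium, pure or mixed, the loss converges to zero if and only if the $e$-th Turing machine does not halt on the empty input.*

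In this construction agents either guess which of three classes contains the state or take an outside option. The computation runs while they take the outside option. If it halts, a wrong cascade begins.

The difficulty is to ensure that society learns once someone has guessed, because no state is ever ruled out and the belief is no longer controlled. The solution uses three states with $f(\cdot\mid\omega_0)=\frac12f(\cdot\mid\omega_-)+\frac12f(\cdot\mid\omega_+)$. No action can raise the ratio $\mu(\omega_-)\mu(\omega_+)/\mu(\omega_0)^2$. The first guess lowers it below the level that any wrong cascade requires.

## 5. Theorem 1 and a General Simulation Result

The constructions above all come from one simulation. A *program* has $m$ positive real registers $z=(z_1,\dots,z_m)$ and finitely many instructions, one of which is the start. There are two kinds of instruction.

- A *multiplication* multiplies $z$ coordinatewise by a fixed $r\in\mathbb Q^m_{++}$ and passes to a fixed successor.
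- A *test* has a fixed $c\in\mathbb Q^m_+$. It passes to one successor if $c\cdot z<1$ and to another if $c\cdot z>1$. At a *tie*, $c\cdot z=1$, it may pass to either.

One multiplication, with $r=(1,\dots,1)$, is called the *bell*. A *run* is an infinite execution, and it *rings* each time it executes the bell. An initial vector is *safe* if every run from it stays in $(0,1]^m$.

**Theorem 4.** *Fix a program with $m$ registers and a rational $\beta\in(0,1/2]$. There are a rational adoption environment with $m+9$ states and an injective rational affine map $z\mapsto\mu[z]$, from $(0,1]^m$ to the full-support priors, with the following property. For every safe $z$ and every pure equilibrium $\sigma$ at $\mu[z]$,*
$$\ell(\sigma,\mu[z])=\tfrac14(1-\beta)^R,$$
*where $R\in\{0,1,\dots,\infty\}$ is the number of rings in some run from $z$. If no run from $z$ meets a tie, the same holds for mixed equilibria.*

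To see the logic, think of each register as the odds of a bad state against a good reference state. Four more odds record the current instruction. Each instruction has its own signal, which is strong evidence for two bad states. An agent who receives it adopts only if both states are sufficiently unlikely, and this happens only when that instruction is current. So observing an adoption multiplies the odds by the likelihood ratios of the current instruction's signal. A test has a second signal, which is pooled with the first only when the test is passed. Finally, the three states of the introductory example convert the number of rings into a probability of error.

The next two lemmas show that the number of rings can depend on the initial registers in a very general way.

**Lemma 1.** *Let $(U_j)$ be an effective sequence in $\mathbb R^k$. There is a program with $k+2$ registers such that, for every $y\in(0,1]^k$, the vector $(y,1,1)$ is safe and every run from it rings*
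$$R(y)=\sup\{j\ge0:y\in U_1\cap\dots\cap U_j\}$$
*times. Ties occur only if some $y_i$ equals $2^a3^b$ for integers $a,b$. If this last property is dropped, all tests can be given strictly positive coefficients.*

**Lemma 2.** *There is an effective sequence $(V_j)$ in $\mathbb R^{d+1}$ with the following property. For every sequence of open sets $U_j\subseteq\mathbb R^d$, there is an irrational $\gamma\in(0,1)$ such that $U_j=\{\rho:(\rho,\gamma)\in V_j\}$ for all $j$.*

For Theorem 1, the program reads $\rho$ with increasing precision. It rings for the $j$-th time when it has verified that $\psi(\rho)<\frac14(1-\beta)^j$.

## 6. Concluding Remarks

Asking for learning at all priors might look like a convenience that a finer analysis would remove. The results here show that it turns an undecidable question into an easy one. Checkable criteria for a fixed prior must restrict the environment, as Chen's (2026) monotonicity assumptions do. Three limitations deserve comment.

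First, the characterizations concern slices and pure equilibria. They do not say that every $G_\delta$ subset of an environment's whole simplex is a learning set. Nor do they identify the least number of states needed for undecidability.

Second, the signal probabilities are engineered. Theorem 3 gives robustness to payoffs and priors, but not to the information structure. The results leave room for a fixed-prior criterion under multivariate normal information, for example.

Third, Theorem 1 has two actions and signals that rule out states, while Theorem 3 has positive signals and four actions. I do not know whether two actions suffice with positive signals.

# Appendices

Appendix A proves Theorem 4, Lemmas 1 and 2, and then Theorems 1 and 2. Appendix B proves Proposition 1 and Theorem 3.

## A. Backbone Results

### A.1. Pooled Signals Execute a Program

Fix a program with $m$ registers. Let $M$ consist of $m$ *register* coordinates followed by four *control* coordinates. A *signal vector* is a nonnegative vector $g$ indexed by $\{0\}\cup M$, with $g_0>0$. Semicolons separate its three blocks, and ratios of vectors are coordinatewise. The *load* of $g$ at $x\in\mathbb R^M_{++}$ is
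$$\Lambda(g,x)=\sum_{i\in M}x_ig_i/g_0 .$$

Given a finite family $T$ of signal vectors, a *pool* at $x$ is a subfamily $P$ containing every vector with load below 4 and none with load above 4. A nonempty pool *moves* $x$ to $x'$, where
$$x_i'=x_i\,\frac{\sum_{g\in P}g_i}{\sum_{g\in P}g_0}.\tag{1}$$

**Encoding.** On every arrow from an instruction to a successor, insert a new multiplication, called a *link*. Its multiplier is specified below. Original instructions and links now alternate. Number them all $1,\dots,N$, with the bell numbered 1, and write $q_0$ for the start. Put $K=8^{N+2}$ and
$$\kappa(q)=\begin{cases}(8^{-q},\,8^{q}/K,\,1,\,1)&\text{if $q$ is original,}\\(1,\,1,\,8^{-q},\,8^{q}/K)&\text{if $q$ is a link.}\end{cases}$$
All entries lie in $[8/K,1]$. Writing $|\cdot|$ for the sum of the entries,
$$2+\tfrac18<|\kappa(1)|<\tfrac94,\qquad 2<|\kappa(q)|\le2+\tfrac1{32}\quad(q\ge2).\tag{2}$$
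Encode instruction $q$ and registers $z$ by $x(q,z)=(z/m;\,\kappa(q))$.

**The family $T$.** A multiplication or link $q$, with multiplier $r$ and successor $q'$, has one vector:
$$g^q=\big(1;\ r;\ \kappa(q')/\kappa(q)\big).$$
For a test $q$ with coefficients $c$, let $q'$ and $q''$ be the links on its "$>$" and "$<$" arrows. Put
$$C_q=\frac{K|\kappa(q'')|-|\kappa(q')|}{K-1},$$
which lies in $(1,3)$ by (2). The test has two vectors:
$$g^q=\Big(1;\ \mathbf 1;\ \frac{\kappa(q')}{\kappa(q)}\Big),\qquad h^q=\Big(K-1;\ (K-1)m(4-C_q)\,c;\ \frac{K\kappa(q'')-\kappa(q')}{\kappa(q)}\Big).$$
Their sum has the form
$$g^q+h^q=K\big(1;\ \tilde r;\ \kappa(q'')/\kappa(q)\big),\qquad \tilde r\in\mathbb Q^m_{++}.\tag{3}$$
Give the link $q''$ the multiplier $\mathbf 1/\tilde r$. Give every link that is not on a "$<$" arrow the multiplier $\mathbf 1$. All entries are rational and nonnegative. They are all positive if every test has strictly positive coefficients.

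**Lemma 3.** *Start at the encoding of $q_0$ and a safe register vector, and move by any sequence of pools. Every point visited has the form $x(q,z)$, and the points at which $q$ is original form a run of the program. At each such point $x(q,z)$, with $q$ original or a link:*

*(a) every vector $g$ of an instruction other than $q$ has a control coordinate $i$ with $x_ig_i/g_0\ge8$;*

*(b) $g^q$ has load at most $13/4$;*

*(c) if $q$ is a test, $h^q$ has load $4+(4-C_q)(c\cdot z-1)$.*

**Proof.** Proceed by induction on the number of moves.

For (a), take a vector $g$ of an instruction $p\ne q$. The successors of $p$ are of the other type. So on the two control coordinates where $\kappa(p)\neq1$, the vector $g/g_0$ equals $(8^p,K8^{-p})$. If $q$ has the same type as $p$, these coordinates contribute $8^{p-q}$ and $8^{q-p}$ to the load. Otherwise the first contributes $8^p$.

For (b), the load of $g^q$ is the average of the registers after $g^q$ is applied, plus $|\kappa(q')|$. Those register values occur on a run. In particular, a link on a "$<$" arrow undoes the factor $\tilde r$. They are thus at most 1, and (2) gives the bound.

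For (c), the control coordinates contribute $C_q$ and the registers contribute $(4-C_q)\,c\cdot z$.

Hence the pool is $\{g^q\}$, except that at a test it is $\{g^q,h^q\}$ if $c\cdot z<1$, and may be either at a tie. By (1) and (3), the move executes instruction $q$, up to the factor $\tilde r$ that the next link removes. ∎

### A.2. Proof of Theorem 4

**Step 1: the environment.** Define two more signal vectors,
$$v=\tfrac1K(1;\,\mathbf 0;\,\mathbf 0),\qquad b=\tfrac1K\big(1;\,\mathbf 0;\,\tfrac{64}{33}\mathbf 1\big).$$
By (2), the load of $b$ at $x(q,z)$ exceeds 4 if $q=1$, and is below 4 otherwise. Put
$$\hat g^1=g^1-v,\qquad \hat g^q=g^q-v-b\quad(q\ne1),\qquad \hat h^q=h^q.$$
These are nonnegative, because the control entries of $g^q$ are at least $8/K$.

At the points in Lemma 3, each modified vector has its load on the same side of 4 as the original. In case (a), the relevant entry of $g^p$ is at least 8 and falls by less than $2/K$, while its zeroth entry also falls. In case (b), the load is at most $(13/4)/(1-2/K)<4$.

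The good states are $G_1$, $G_2$, and $0$. The bad states are $B_1$, $B_2$, and the elements of $M$. That makes $m+9$ states. There are five named signals and one signal for each $g\in T$:

| | $+$ | $-$ | cover | filler | bell | $g\in T$ |
|---|---|---|---|---|---|---|
| $G_1$ | $\beta$ | 0 | $1-\beta$ | 0 | 0 | 0 |
| $G_2$ | $1-\beta$ | 0 | 0 | 0 | $\beta$ | 0 |
| $0$ | $\zeta v_0$ | 0 | 0 | rest | $\zeta b_0$ | $\zeta\hat g_0$ |
| $B_1$ | 0 | 0 | $1-\beta$ | 0 | $\beta$ | 0 |
| $B_2$ | 0 | 1/4 | 1/2 | 1/4 | 0 | 0 |
| $i\in M$ | 0 | rest | 0 | 0 | $\zeta b_i$ | $\zeta\hat g_i$ |

Each "rest" completes its row to 1. The rational $\zeta>0$ is small enough that each rest is at least $1/2$.

Fix any rational $\lambda\in(0,1/200]$. The prior $\mu=\mu[z]$ is
$$\mu(G_2)=\mu(B_1)=\tfrac14,\quad \mu(0)=4\lambda,\quad\mu(B_2)=20\lambda,\quad\mu(i)=\lambda\,x_i(q_0,z),$$
with the remainder on $G_1$. Then $\mu(G_1)\ge\frac12-28\lambda>\mu(B_1)+\mu(B_2)$.

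**Step 2: the herd.** Let $w(\omega)$ be the joint probability that the state is $\omega$ and the first $n$ agents adopt. I claim that for every $n$,
$$w(G_1)=\mu(G_1),\qquad w(G_2)=w(B_1),\qquad w(B_2)\ge5w(0)>0,\tag{4}$$
and that $x=(4w(i)/w(0))_{i\in M}$ is reached from $x(q_0,z)$ by $n$ pools. This holds for $n=0$. Suppose it holds for $n$, and let $q$ be the instruction encoded by $x$.

After signal $s$, agent $n+1$ compares the sum of $w(\omega)f(s\mid\omega)$ over good states with the sum over bad states. She behaves as follows.

- She adopts after $+$ and rejects after $-$.
- She adopts after cover, because $w(G_1)>w(B_1)+w(B_2)$ and $1-\beta\ge1/2$.
- She rejects after filler, because $w(B_2)/4>w(0)$.
- After bell, the terms for $G_2$ and $B_1$ cancel. The remaining difference has the sign of $4-\Lambda(b,x)$. She rejects if $q=1$ and adopts otherwise.
- After $g\in T$, the difference has the sign of $4-\Lambda(\hat g,x)$. The signals in $T$ after which she adopts therefore form a pool $P$ at $x$.

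In a state $j\in\{0\}\cup M$, the signals $+$ and bell restore exactly what was subtracted from $g^q$. So she adopts with probability $\zeta\sum_{g\in P}g_j\le1/2$, and $x$ moves according to (1). She adopts with probability 1 in $G_1$ and $1/2$ in $B_2$. In both $G_2$ and $B_1$, she adopts with probability $1-\beta$ if $q=1$, and 1 otherwise. This proves the claim.

By Lemma 3, the herd follows a run. If that run rings $R$ times, the probability that everyone adopts is $(1-\beta)^R$ in state $B_1$ and zero in every other bad state.

**Step 3: after a rejection.** Condition on the first rejection occurring at a given date. State $G_1$ is then impossible. Among the other states, $+$ proves that the state is good, while $-$ and cover prove that it is bad. Each of these states produces one of the three signals with probability at least some $\pi>0$.

A later agent can follow such a signal when she gets one, and otherwise copy her predecessor. Her conditional error probability is therefore at most $1-\pi$ times her predecessor's, so it tends to zero. Summing over the date of the first rejection, dominated convergence gives
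$$\ell(\sigma,\mu)=\Pr(\text{the state is bad and everyone adopts})=\tfrac14(1-\beta)^R.$$

If no run meets a tie, all comparisons in Step 2 are strict. Step 3 did not use purity, so the result then covers mixed equilibria. ∎

### A.3. Proofs of Lemmas 1 and 2

A *counter* holds a nonnegative integer. It can be incremented, tested for zero, and decremented when positive. I use two facts from Minsky (1967, Chapters 11 and 14). First, any algorithm can be executed by a finite list of such instructions on finitely many counters. Second, counters $n_1,n_2,\dots$ can be replaced by just two. Each instruction becomes a terminating subroutine, and between subroutines the two counters hold $2^{n_1}3^{n_2}\cdots$ and $0$.

**Proof of Lemma 1.** Store a counter with value $n$ in a register as $4^{-n}$. Increments and decrements are multiplications. The zero test compares $2z_i$ with 1 and never ties. The last two registers can thus execute any algorithm, interleaved with instructions on the first $k$ registers, which I call *inputs*.

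The program works in rounds $t=1,2,\dots$. In each round it *reads* each input once: it compares $z_i$ with $1/2$, doubles $z_i$ if the outcome is "below," and divides $z_i$ by 3 if the outcome is "above." This keeps $z_i\le1$. For later use, allow the threshold in round $t$ to be any number in $[\frac12-4^{-t},\frac12]$.

The counters record the rational number $r$ for which $z_i=ry_i$. The outcome "below" certifies $y_i\le1/(2r)$, and "above" certifies $y_i\ge(\frac12-4^{-t})/r$. Intersecting all the certificates so far with $[0,1]^k$ gives a product $J_t$ of closed rational intervals that contains $y$.

These sets shrink to $\{y\}$. To see this, note that "above" occurs infinitely often, so $z_i$ is eventually in $[\frac16-o(1),1]$. Under either outcome, $\log z_i$ advances by $\log2$ modulo $\log6$. Since $\log2/\log6$ is irrational, every point of $(\frac16,1)$ is a limit point of the values of $z_i$. So for any small $\delta>0$ there are arbitrarily late rounds with $z_i\in(\frac12-2\delta,\frac12-\delta)$, and others with $z_i\in(\frac12,\frac12+\delta)$. The former certify the upper bound $y_i/(2z_i)$. The latter certify the lower bound $y_i(\frac12-4^{-t})/z_i$. Both approach $y_i$ as $\delta\to0$ and $t\to\infty$.

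The program also keeps an index $j$, initially 1. At the end of round $t$, it runs the listing algorithm for $t$ steps. If a pair $(j,D)$ with $J_t\subseteq D$ has been listed, it rings and increases $j$ by one. It eventually rings at the current index $j$ if and only if $y\in U_j$. Every run therefore rings $R(y)$ times. A tie requires $ry_i=1/2$, where $r$ is a product of powers of 2 and 3.

To obtain strictly positive coefficients, let $m=k+2$. In zero tests, compare $2z_i+\frac1{4m}\sum_{l\ne i}z_l$ with 1. This quantity is at least 2 when the counter is zero, and at most $3/4$ otherwise.

To read input $i$ in round $t$, first divide the other inputs by $4^t$. Then compare $z_i+\frac1m\sum_{l\neq i}z_l$ with $\frac12+\frac1m$, and restore the other inputs. One simulated counter holds $t$, so at the moment of comparison one counter register is at most $4^{-t}$ and the other equals 1. The effective threshold for $z_i$ thus lies in $[\frac12-4^{-t},\frac12]$, as allowed above. ∎

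**Proof of Lemma 2.** List all pairs $(j_n,D_n)$, $n\ge1$, of a positive integer and a box in $\mathbb R^d$. Let $W_n$ be the set of $\gamma\in(0,1)$ for which the fractional part of $4^{2n-1}\gamma$ lies in $(\frac12,\frac34)$. It is a finite union of rational open intervals, so the sets $V_j=\bigcup_{n:j_n=j}D_n\times W_n$ form an effective sequence.

Given $(U_j)$, let $\gamma$ have base-4 digits in $\{1,2\}$, with digit $2n$ equal to 2 exactly when $D_n\subseteq U_{j_n}$. Choose the odd digits so that the expansion is not eventually periodic. The fractional part of $4^{2n-1}\gamma$ is a quarter of digit $2n$ plus a number in $[\frac1{12},\frac16]$. Hence $\gamma\in W_n$ exactly when $D_n\subseteq U_{j_n}$. Every open set is the union of the boxes it contains, and the claim follows. ∎

### A.4. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** (*Part 1*) Let $F_n(t)$ be the set of priors at which some pure profile for the first $n$ agents is an equilibrium with $\ell_n\ge t$. There are finitely many such profiles. For each, the incentive constraints and the condition $\ell_n\ge t$ are finitely many weak linear inequalities in the prior. So $F_n(t)$ is a finite union of closed polytopes. It suffices to show that
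$$\{\mu:\ell(\mu)\ge t\}=\bigcap_nF_n(t).\tag{5}$$

If $\ell(\mu)\ge t$, the supremum of $\ell_n$ over equilibria is at least $t$. It is attained because $\ell_n$ takes finitely many values, so $\mu\in F_n(t)$.

Conversely, let $\mu$ lie in every $F_n(t)$. Since equilibrium losses decrease, the witnessing profiles are closed under truncation. They form an infinite, finitely branching tree. König's lemma gives an infinite branch, which is an equilibrium with limiting loss at least $t$.

(*Part 2*) Choose a rational $\beta\in(0,1/2]$ with $1/(1-\beta)\le1+\varepsilon$. Apply Lemma 1 to the sequence $(V_j)$ of Lemma 2, and then apply Theorem 4. The program has $d+3$ registers, so the environment has $d+12$ states.

Given $\psi$, choose open sets $U_j$ with $U_j\cap\Delta_d=\{\psi<\frac14(1-\beta)^j\}$. Take $\gamma$ from Lemma 2 and put $\mu^\rho=\mu[\rho,\gamma,1,1]$. Every equilibrium has limiting loss $\frac14(1-\beta)^R$, where $R=\infty$ if $\psi(\rho)=0$, and otherwise
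$$\tfrac14(1-\beta)^{R+1}\le\psi(\rho)\le\tfrac14(1-\beta)^R.$$
This gives the stated bounds. Remark 1 follows from the statements about ties in Lemma 1 and Theorem 4, because $\gamma$ is irrational. ∎

**Proof of Theorem 2.** By (5), the learning set of a slice is
$$\bigcap_j\bigcup_n\{\rho:\mu^\rho\notin F_n(1/j)\},\tag{6}$$
which is $G_\delta$. Suppose the environment and slice are rational, and extend the slice to a rational affine map on $\mathbb R^d$. The preimage of $F_n(1/j)$ is then a computable finite union of rational polyhedra. One can list the boxes whose closures miss it, so (6) is effectively $G_\delta$.

Conversely, let $L=\Delta_d\cap\bigcap_jU_j$. Use the environment of Theorem 1, with the $\gamma$ that Lemma 2 assigns to $(U_j)$. The loss is zero exactly when $R=\infty$, that is, when $\rho\in L$. If $(U_j)$ is effective, apply Lemma 1 and Theorem 4 to it directly. This gives $d+11$ states and the rational slice $\rho\mapsto\mu[\rho,1,1]$. ∎

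## B. Applications

### B.1. Proof of Proposition 1

Take a two-counter program that, started from counters $(2^e,0)$, runs the $e$-th Turing machine on each input in turn and rings after each halt. Its runs are safe and have no ties. Theorem 4 gives an environment with eleven states. At the rational prior $\mu[4^{-2^e},1]$, the limiting loss in any equilibrium, pure or mixed, is zero exactly when machine $e$ halts on all inputs. This proves $\Pi^0_2$-hardness.

By (5), learning at $\mu$ means that for every $j$ there is $n$ with $\mu\notin F_n(1/j)$. The last relation is decidable, which proves membership in $\Pi^0_2$.

Finally, consider machines that erase their input before starting. For these, the loss is 0 if the machine halts and $1/4$ if it does not. An approximation to within $1/10$ would solve the halting problem. ∎

### B.2. Proof of Theorem 3

Fix a program whose tests have strictly positive coefficients, and a safe initial vector. Steps 1–4 construct a positive environment in which the limiting loss is positive if every run rings, and zero if no run rings.

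**Step 1: making the bell erase the memory.** Take the family $T$ of Section A.1, whose entries are all positive. For a small rational $\delta>0$, replace $g^1$ and add a vector $g^\dagger$ as follows:
$$g^1=\big(1;\ \mathbf 1;\ (1,1,\delta,\delta)/\kappa(1)\big),\qquad g^\dagger=\delta^{-1}\big(1;\ \delta\mathbf 1;\ \delta,\delta,K,K\big).$$
The new $g^1$ still satisfies (a) and (b) of Lemma 3. The vector $g^\dagger$ has load at least 8 at every $x(q,z)$. So pools follow a run until its first ring, which leads to $x^\dagger=(z/m;\,1,1,\delta,\delta)$.

At $x^\dagger$, the load of $g^\dagger$ is at most $(3+2K)\delta$. Pool it with any other vectors of load at most 5, or with fractions of them. The resulting point $x^*$ satisfies
$$|x^*|=\frac{\sum_{g\in P}g_0\Lambda(g,x^\dagger)}{\sum_{g\in P}g_0}\le(3+2K)\delta+5\delta\sum_{g\ne g^\dagger}g_0 .$$
The last sum does not depend on $\delta$, and all ratios $g_i/g_0$ are bounded uniformly in $\delta\le1$. Fix $\delta$ so small that $|x^*|\le1/2$ and every vector has load at most 1 at $x^*$. At all earlier points, $|x|\ge2$.

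**Step 2: the environment.** Begin with states $(\theta,j)\in\{1,2,3\}\times(\{0\}\cup M)$, and call $\theta$ the *class*. The actions are three *guesses* and an outside option $o$. Guess $\alpha$ pays 1 if $\alpha=\theta$ and 0 otherwise. Action $o$ pays $3/5$ if $j=0$ and 0 otherwise.

Put $\eta=1/1000$ and $\eta_k=2^{-k}\eta$. In state $(\theta,j)$, signal $g\in T$ has probability $\zeta g_j$. The rational $\zeta>0$ is small enough that $\pi_j:=1-\zeta\sum_gg_j\ge1-\eta$ for all $j$. The other signals are *hints* $(\alpha,\alpha',k)$, where $\alpha\ne\alpha'$ are classes and $k\ge1$. A hint has probability
$$\pi_j\,2^{-k-1}\times\begin{cases}1/2&\text{if }\theta=\alpha,\\ \eta_k&\text{if }\theta=\alpha',\\ 1/2-\eta_k&\text{otherwise.}\end{cases}$$
The hints with a given $k$ have total probability $\pi_j2^{-k}$.

Now split state $(1,0)$ into three states $\omega_-,\omega_0,\omega_+$ of class 1. Action $o$ pays $9/10$ in $\omega_\pm$ and 0 in $\omega_0$. State $\omega_0$ keeps the signal distribution of $(1,0)$. In $\omega_\pm$, the probability of each hint is multiplied by $1\pm\chi(1-\eta_k)$, where $\chi=1$ if $\alpha=1$ and $\chi=-1$ otherwise. In class 1 the two values of $\chi$ are equally likely given $k$, so probabilities still sum to 1. The environment is positive, $o$ is never correct, and
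$$f(\cdot\mid\omega_-)+f(\cdot\mid\omega_+)=2f(\cdot\mid\omega_0).\tag{7}$$

Let $\nu(x)$ be the belief proportional to the following weights: $x_i$ on each $(\theta,i)$ with $i\in M$, 5 on each of $(2,0)$ and $(3,0)$, and $5/3$ on each of $\omega_-,\omega_0,\omega_+$. The prior is $\nu(x(q_0,z))$.

**Step 3: while agents choose $o$.** At $\nu(x)$, by (7), the split does not affect the expected payoff of any action after any signal.

After $g\in T$, each guess yields $1/3$ and $o$ yields $3/(5+\Lambda(g,x))$. So the signals in $T$ that lead to $o$ form a pool.

After a hint $(\alpha,\alpha',k)$, the best guess is $\alpha$, which yields $1/2$. Action $o$ yields $3\pi_0/(5\pi_0+\sum_i\pi_ix_i)$. This is below $0.43$ if $|x|\ge2$ and above $0.54$ if $|x|\le1/2$.

Hence, before $x^*$ is reached, observing $o$ moves the belief from $\nu(x)$ to $\nu(x')$, with $x'$ given by (1). If the run rings, the belief reaches $\nu(x^*)$ with positive probability. There every signal leads to $o$, so agents choose $o$ forever and the limiting loss is positive.

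**Step 4: after a guess.** Suppose the run never rings. Until someone guesses, each agent guesses with probability at least $1-\eta$. So someone almost surely does. Define the closed set
$$\mathcal R=\{\mu:\mu(\omega_-)\mu(\omega_+)\le\mu(\omega_0)^2/10\}.$$

*The first guess moves the belief into $\mathcal R$.* Suppose it is $\alpha$, and let $P_-,P_0,P_+$ be its probabilities in the three split states. I use only that hints with $k\le10$ lead to the guess named first in the hint. In every state, the other hints have total probability at most $\eta$, as do the signals in $T$. Thus $P_0\ge\pi_0/4-\eta>1/5$, and one of $P_\pm$ is at most $3\eta$. The other is at most $2P_0$ by (7). Therefore $P_-P_+/P_0^2\le30\eta<1/10$.

*The belief then stays in $\mathcal R$.* By (7), the probabilities of any action under any strategy satisfy $P_-+P_+=2P_0$. Hence $P_-P_+\le P_0^2$.

*Every stationary $\mu\in\mathcal R$ is concentrated on one class.* Give each state the weight $\mu(\omega)\pi_j$. Write $w_-,w_0,w_+$ for the weights of the split states, and $W_2,W_3$ for the total weights of classes 2 and 3. Let $k\to\infty$ in the optimality inequalities after hint $(\alpha,\alpha',k)$, scaled by $2^{k+2}$. In the limit, class $\alpha'$ has weight zero. If class 1 survives, $w_+$ is doubled and $w_-$ is removed when $\alpha=1$, and the reverse holds when $\alpha\ne1$. Other weights are unchanged.

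Suppose guess $\alpha'$ is optimal after every signal. It earns zero in these limits, so all surviving weights are zero. Using both choices of $\alpha$ shows that $\mu$ is concentrated on class $\alpha'$.

Suppose instead that $o$ is optimal after every signal. The limit for $(\alpha,\alpha')=(1,3)$ gives
$$\tfrac95w_++\tfrac35W_2\ \ge\ \max\{W_2,\ 2w_++w_0\}.$$
It follows that $W_2\le\frac92w_+$, $w_+\le3W_2$, and $w_0\le\frac52w_+$. The pairs $(2,3)$, $(1,2)$, and $(3,2)$ give the same inequalities for $(w_-,W_2)$, $(w_+,W_3)$, and $(w_-,W_3)$. So $w_-,w_+,W_2,W_3$ are all zero or all positive. In the first case $\mu$ is concentrated on class 1. In the second, $w_-w_+>0$ and $w_-w_+\ge\frac4{25}w_0^2$, contradicting $\mu\in\mathcal R$.

*Society learns.* The social belief $\mu_n$ is a bounded martingale, so it converges almost surely to some $\mu_\infty\in\mathcal R$. Let $u(\mu)$ be the optimal expected payoff at $\mu$, and $I(\mu)\ge0$ the gain from one signal. Both are bounded and continuous. Imitation gives $\mathbb E\,u(\mu_{n+1})\ge\mathbb E\,u(\mu_n)+\mathbb E\,I(\mu_n)$, so $I(\mu_\infty)=0$ almost surely. Thus $\mu_\infty$ is stationary, and hence concentrated on one class. Consequently $\ell_n\le\mathbb E[u^*(\mu_n)-u(\mu_n)]\to0$.

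**Step 5: part 1.** Use the program with strictly positive coefficients that Lemma 1 gives for $(V_j)$. Given a relatively closed $L$, let every $U_j$ be the same open set, chosen to meet $\Delta_d$ in $\Delta_d\setminus L$. Take $\gamma$ from Lemma 2. No run from $(\rho,\gamma,1,1)$ rings if $\rho\in L$, and every run rings otherwise. The map $\rho\mapsto\nu(x(q_0,(\rho,\gamma,1,1)))$ is a slice, because its normalizing constant does not depend on $\rho$. Its learning set is $L$.

**Step 6: part 2.** Use a two-counter program that, from counters $(2^e,0)$, simulates machine $e$ on the empty input and rings if it halts. Use the positive zero tests from the proof of Lemma 1, and let $\mu^e$ be the corresponding prior. It remains to check that one $\xi>0$ works for all $e$.

Every test has $c\cdot z\le3/4$ or $c\cdot z\ge2$. By Lemma 3 and Step 3, the choice between $o$ and guessing is therefore strict at every visited $x(q,z)$ and at $x^*$, by a margin independent of $e$ and the date. As long as these choices are unchanged, the perturbed and unperturbed beliefs are multiplied by the same likelihoods. Their expected payoffs then differ by $O(\xi)$, uniformly over dates and signals. By induction, for small $\xi$ these choices are unchanged in every equilibrium, pure or mixed.

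At $x^\dagger$, action $o$ follows $g^\dagger$, and follows neither a hint nor a vector of load above 5. Step 1 covers this case. So Step 3 remains valid.

In Step 4, hints with $k\le10$ still lead to the same guesses for small $\xi$. The slack in $30\eta<1/10$ absorbs the change in the prior. The invariance of $\mathcal R$ does not depend on payoffs.

A guess is still strictly suboptimal at any belief that gives its class probability zero, and it is still uniquely correct in every state of its class. So a belief at which a guess is always optimal is still concentrated on that class and has adequate knowledge. Under the original payoffs, $o$ is optimal after every signal at no belief in $\mathcal R$. The same holds for nearby payoffs, because $\mathcal R$ is compact and the optimality conditions are closed. So Step 4 remains valid too. ∎
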